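# On the universality and minimax optimality of convex regularization over non-convex parameter spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The superiority of deep learning is usually proved against linear estimators, which cannot tell a function class from its convex hull. We ask whether it survives against convex regularization, that is, a linear model with fixed features and a convex penalty chosen before the data are seen. We show that it does not. For every learning algorithm with bounded predictions, there is a convex penalty whose interpolant reproduces the risk of the algorithm, averaged over the sample sizes $0,\dots,n$, on a whole family of distributions at once. For scale-equivariant algorithms, the penalty is the square of a norm arbitrarily close to a Hilbert norm. In Gaussian regression, convex regularization attains the minimax risk of every uniformly bounded class, convex or not, up to constant factors in the risk and the sample size. With binary outputs, there is no loss at all. A single norm matches the oracle inequalities of all sparse ReLU networks up to a logarithm, for every input density below a given bound. These estimators fit the noise, and we prove that they must: on step functions with an unknown input density, a convex penalty with root mean squared error $\rho$ at the training inputs has risk at least of order $\min\{n^{-2/3},(n\rho)^{-1}\}$.

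## 1 Introduction

Statistical theory often explains the success of deep learning by a comparison. One finds a function class on which neural networks converge at the minimax rate and a family of classical methods does not. Such an explanation is only as strong as the family that it excludes. This paper determines what happens when the family is enlarged from linear estimators to all convex regularization methods. This section is an overview, and precise definitions begin in Section 2.

### 1.1 Nonparametric regression and convex regularization

Our main example is the estimation of $f^\circ$ from i.i.d. pairs $(X_i,Y_i)\in[0,1]^d\times\mathbb R$ with

$$Y_i=f^\circ(X_i)+\xi_i,\qquad i=1,\dots,n,$$

where $\xi_i\sim N(0,\sigma^2)$ is independent of $X_i$. Hayakawa and Suzuki (2020) proved that an estimator linear in the outputs has the same worst-case risk on a class as on its convex hull. On the step functions

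$$J_k(C)=\Big\{a_0+\sum_{i=1}^ka_i1_{[t_i,1]}\ \Big|\ t_i\in(0,1],\ |a_0|\le C,\ \sum_{i=1}^k|a_i|\le C\Big\},$$

this limits linear estimators to the rate $n^{-1/2}$, whereas ReLU networks attain $\tilde O(n^{-1})$. They identified the non-convexity of the class as the common cause of the known separations.

Does a non-convex class therefore require a non-convex method? Linear estimators cannot decide this, since they correspond to quadratic penalties. The relevant competitor is

$$\hat f\in\operatorname*{argmin}_{f\in V}\ \frac1n\sum_{i=1}^n(Y_i-f(X_i))^2+\lambda(f),\tag{1}$$

with $V$ and $\lambda$ convex, together with its interpolating limit as the penalty is scaled to zero. Both $V$ and $\lambda$ must be fixed before the sample is drawn. Otherwise one could simply penalize the distance to a trained network.

We show that (1) has no convex hull barrier. The advantage that remains for deep learning is that it reaches the optimal rate without fitting the noise (Table 1).

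**Table 1.** Worst-case squared errors on $J_2(C)$ when the input density is unknown and at most $2$.

| Method | Risk | Error at the training inputs | Reference |
|---|---|---|---|
| Deep learning | $\tilde O(n^{-1})$ | $\tilde O(n^{-1})$ | Remark 5.5 |
| Any linear estimator | $\Omega(n^{-1/2})$ | any | Hayakawa and Suzuki (2020) |
| A minimum-norm interpolant | $\tilde O(n^{-1})$ | $O(1)$ | This work, Section 5.1 |
| Any convex penalty | $\Omega(\min\{n^{-2/3},(n\rho)^{-1}\})$ | $\rho^2$ | This work, Section 5.2 |

### 1.2 Related work on deep learning and convex methods

Separations from linear estimators go back to wavelet theory (Donoho and Johnstone, 1998). For neural networks, see Imaizumi and Fukumizu (2019), Suzuki (2019) and Schmidt-Hieber (2020). Particular convex penalties also beat linear estimators on particular classes (Mammen and van de Geer, 1997; Bach, 2017).

General results on convex methods have mostly been negative. Least squares over a convex set can be suboptimal (Chatterjee, 2014), and so can least squares over the convex hull of a finite class (Lecué and Mendelson, 2009). Separable penalties can miss the fast rate in sparse regression (Zhang et al., 2017). Celentano and Montanari (2022) and Tan et al. (2026) prove barriers for broad families of convex penalties in linear models whose dimension is proportional to $n$. Our linear models have much larger dimension. The closest positive result is $Q$-aggregation (Lecué and Rigollet, 2014), an optimal convex program for any finite class. Its penalty contains the empirical risks of the candidates, so it is not of the form (1).

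Specific interpolants are known to generalize (Belkin et al., 2019; Bartlett et al., 2020), and Haas et al. (2023) obtain optimal rates with kernels that absorb the noise in narrow spikes. These estimators are all linear. Razin and Cohen (2020) and Vardi and Shamir (2021) exhibit training procedures that do not minimize any norm of the parameters. We ask instead whether some norm on functions reproduces their risk. Feldman (2020) and Cheng et al. (2022) give problems in which good prediction requires memorization. In our lower bound, the need to memorize comes from convexity alone.

### 1.3 Contribution of this paper

Our results are as follows.

- **Universality** (Theorem 3.5). The averaged learning curve of any bounded algorithm is, to any accuracy, the learning curve of a convex interpolant. The algorithm may be a neural network together with its training procedure.
- **Minimax optimality** (Theorem 4.3). Convex regularization is minimax up to constants on every uniformly bounded class. There is no logarithmic loss, and no assumption on convexity or entropy.
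- **Comparison with deep learning** (Corollary 5.2 and Theorem 5.4). One norm competes with all sparse ReLU networks without knowledge of the input density. Any convex penalty with this property must overfit.

Section 2 fixes the setting. Sections 3, 4 and 5 treat these three results in turn, and Section 6 discusses their limitations. Longer proofs are in the appendix.

### 1.4 Notation

For a vector $v$, we write $|v|$ for the Euclidean norm, $|v|_\infty$ for the maximum norm, and $v_S$ for the restriction to an index set $S$. We put $v_{<j}=(v_1,\dots,v_{j-1})$. A map $G$ is *homogeneous* if $G(tv)=tG(v)$ for all real $t$. The symbol $\tilde O$ hides powers of $\log n$.

## 2 General framework

### 2.1 Distributions and algorithms

Fix a probability measure $\nu$ on $\mathbb R$ with finite second moment and $\nu(\{0\})=0$. Let $Q$ be the product of Lebesgue measure on $[0,1]^d$ and $\nu$. Let $\mathcal P_\kappa$ be the set of laws $P$ of $Z=(X,Y)$ with $dP/dQ\le\kappa$. The risk of an estimator is

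$$R_P(\hat f)=\mathrm E\|\hat f-f^\circ\|^2_{L^2(P_X)},\qquad f^\circ(x)=\mathrm E[Y\mid X=x].$$

All Gaussian models with $|f^\circ|\le F$ and input density at most $b$ lie in one such set, with $\nu=N(0,2\sigma^2)$ and $\kappa=\sqrt2\,b\,e^{F^2/(2\sigma^2)}$. For binary outputs, we take $\nu$ uniform on $\{\pm1\}$.

**Definition 2.1.** An *algorithm* is a sequence $A=(A_m)_{m\ge0}$ of real Borel functions $A_m(z_1,\dots,z_m;x)$, which give the prediction at $x$ from the observations $z_i=(x_i,y_i)$. It is *bounded* if $|A_m|\le F$ for some $F>0$ and all $m$. It is *equivariant* if $A_m$ is homogeneous in $(y_1,\dots,y_m)$ and $|A_m|\le\max_i|y_i|$, with $A_0=0$.

**Remark 2.2.** A randomized algorithm can be averaged over its random seed, which does not increase the risk. Any procedure becomes equivariant if we divide the outputs by the first output of largest modulus, clip the prediction to $[-1,1]$, and scale back.

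### 2.2 Convex interpolants

**Definition 2.3.** Partition $[0,1]^d$ into $M$ congruent cubes, and identify the space $V$ of functions constant on each cube with $\mathbb R^M$. A *regular penalty* is a strongly convex function $\lambda$ with Lipschitz gradient on such a space. Its *interpolant* $\hat f_\lambda$ minimizes $\lambda$ among the least squares solutions in $V$. For $s>0$, the solution of (1) with penalty $s\lambda$ is denoted by $\hat f_{\lambda,s}$.

On each occupied cube, $\hat f_\lambda$ equals the average output. It therefore interpolates when the inputs lie in distinct cubes.

**Definition 2.4.** A sequence of estimators $(\tilde f_n)$ is *realizable* if, for every $N$ and $\varepsilon>0$, some regular penalty satisfies

$$\mathrm E_{Q^n}\|\hat f_\lambda-\tilde f_n\|_{L^2}^2\le\varepsilon,\qquad 1\le n\le N.$$

It is *realizable by norms* if $\lambda$ can also be chosen as a squared norm with $|\lambda-H|\le\varepsilon H$ for a positive definite quadratic form $H$.

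**Lemma 2.5.** *Let $(\tilde f_n)$ be realizable, and fix $N,\kappa,\varepsilon$. Then a penalty as in Definition 2.4 satisfies $|R_P(\hat f)-R_P(\tilde f_n)|\le\varepsilon$ for all $n\le N$ and $P\in\mathcal P_\kappa$. This holds for $\hat f=\hat f_\lambda$, and for $\hat f=\hat f_{\lambda,s}$ with any sufficiently small $s$.*

The proof is in Section A.1. By this lemma, our results for interpolants also hold for (1).

### 2.3 Two bounds on the minimax risk

Let $R^*(m)$ be the minimax risk over a class $\mathcal F^\circ$ with $m$ observations and uniform inputs.

**Lemma 2.6.** *The following hold in the Gaussian model.*

1. *If $f,g\in\mathcal F^\circ$ and $r=\|f-g\|_{L^2}$, then $r^2\le16R^*(m)e^{mr^2/(2\sigma^2)}$.*
2. *Let $\varepsilon^2>40R^*(m)$. If an $L^2$ ball of radius $r$ contains $k$ elements of $\mathcal F^\circ$ at mutual distances greater than $\varepsilon$, then $\log k\le5mr^2/(4\sigma^2)$.*

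*Proof.* Regression functions at distance $r$ give sample laws with Kullback–Leibler divergence $mr^2/(2\sigma^2)$. Any test between two laws has maximal error probability at least $e^{-\mathrm{KL}}/4$ (Tsybakov, 2009, Theorem 2.2), which gives part 1.

For part 2, let $k\ge2$. An estimator with risk at most $\varepsilon^2/40$ identifies a uniformly chosen element with error probability at most $1/10$. The binary entropy of $1/10$ is below $\frac12\log2$, so Fano's inequality bounds the mutual information below by $0.4\log k$. Comparison with the center of the ball bounds it above by $mr^2/(2\sigma^2)$. ∎

## 3 Universality of convex regularization

### 3.1 Norms with prescribed coordinatewise minimizers

Suppose that $G_j$ predicts $v_j$ from $v_{<j}$, and consider

$$\sum_j\tau^{2j}\big(v_j-G_j(v_{<j})\big)^2.$$

Each term is convex in its last variable. For small $\tau$, its lack of convexity in the other variables is outweighed by the preceding terms. With $\tau=1$, this sum is a prequential loss (Dawid, 1984). Rapidly decreasing weights play a related role in Carlier et al. (2010), who obtain triangular maps as limits of optimal transport maps.

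To make the argument global, we use a cutoff. For each $B>0$, there is an odd, smooth, compactly supported function $\chi_B$ with

$$\chi_B(t)=t\ \text{ on }[-B,B],\qquad|\chi_B(t)|\le|t|,\qquad|\chi_B''|\le\frac1{2B}.$$

It is obtained by multiplying $t$ by a sufficiently dilated even bump function.

**Lemma 3.1.** *Let $G_j:\mathbb R^{j-1}\to\mathbb R$, $1\le j\le M$, be continuous and homogeneous, with $G_1=0$. For every $\varepsilon\in(0,1)$, there are $\tau>0$ and a squared norm $\lambda$ on $\mathbb R^M$, strongly convex and with Lipschitz gradient, such that*

1. *$|\lambda-H|\le\varepsilon H$, where $H(v)=\sum_j\tau^{2j}v_j^2$;*
2. *$\partial_j\lambda(v)=0$ implies $|v_j-G_j(v_{<j})|\le\varepsilon|v|_\infty$.*

*Proof.* Approximate each $G_j$ uniformly on the unit sphere by an odd polynomial, and extend homogeneously. We may thus assume that $G_j$ is smooth away from $0$. Choose $B$ with $|G_j(u)|\le B|u|$ for all $j$, and put

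$$\varphi_j(u,t)=t^2-2|u|\,\chi_B(t/|u|)\,G_j(u),\qquad\varphi_j(0,t)=t^2.$$

This function is even and positively homogeneous of degree two. It is smooth on $\mathbb R^j\setminus\{0\}$, because $\chi_B$ has compact support. Hence all the gradients $\nabla\varphi_j$ are $L$-Lipschitz for some $L$. Moreover,

$$\partial_t^2\varphi_j\ge1,\qquad\partial_t\varphi_j(u,G_j(u))=0.\tag{2}$$

Define $\lambda(v)=\sum_j\tau^{2j}\varphi_j(v_{<j},v_j)$ with $\tau\le1/2$. Summing a geometric series gives

$$\sum_j\tau^{2j}|w_{<j}|^2\le2\tau^2H(w),\qquad w\in\mathbb R^M.\tag{3}$$

Since $|\varphi_j(u,t)-t^2|\le2B|u||t|$, the Cauchy–Schwarz inequality and (3) give $|\lambda-H|\le3B\tau H$. At every $v$ with $v_1\ne0$,

$$\begin{aligned}
w^\top\nabla^2\lambda(v)w&\ge\sum_j\tau^{2j}\big(w_j^2-2L|w_j||w_{<j}|-L|w_{<j}|^2\big)\\
&\ge\Big(\frac12-2\tau^2(2L^2+L)\Big)H(w).
\end{aligned}$$

As $\nabla\lambda$ is Lipschitz, $\lambda$ is strongly convex for small $\tau$. It is also even and positively homogeneous of degree two, so it is a squared norm.

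Finally, if $\partial_j\lambda(v)=0$, then (2) gives

$$|v_j-G_j(v_{<j})|\le|\partial_t\varphi_j(v_{<j},v_j)|\le\sum_{k>j}\tau^{2(k-j)}L|v|\le2\tau^2L\sqrt M\,|v|_\infty.$$

Both assertions follow for small $\tau$. ∎

### 3.2 Sequential estimators

A fixed penalty is not told which coordinates were observed. It can nevertheless recognize them. An unobserved coordinate nearly equals its own prediction, and an observed one typically does not.

**Lemma 3.2.** *For $1\le j\le M$ and $S\subset\{1,\dots,j-1\}$, let $a_{S,j}:\mathbb R^S\to\mathbb R$ be continuous and homogeneous, with $|a_{S,j}(y)|\le|y|_\infty$ and $a_{\emptyset,j}=0$. Let $0<\delta<1$. Then there is a squared norm $\lambda$ as in Lemma 3.1, with $\varepsilon\le\delta$, that has the following property.*

*Take a nonempty $O\subset\{1,\dots,M\}$ and $y\in\mathbb R^O$, and let $v$ minimize $\lambda$ subject to $v_O=y$. Write $p_j=a_{S,j}(y_S)$ for $S=O\cap\{1,\dots,j-1\}$. Then $|v|_\infty\le2|y|_\infty$. If*

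$$|y_j-p_j|\ge5\delta|y|_\infty\qquad\text{for all }j\in O,\tag{4}$$

*then $|v_j-p_j|\le\delta|y|_\infty$ for all $j\notin O$.*

*Proof.* Let $\eta(t)=\min\{1,(|t|-1)_+\}$. Define $G_j$ recursively by $G_j(0)=0$ and, for $u\ne0$,

$$G_j(u)=\sum_{S\subset\{1,\dots,j-1\}}a_{S,j}(u_S)\prod_{k\in S}b_k\prod_{k<j,\ k\notin S}(1-b_k),\qquad b_k=\eta\Big(\frac{u_k-G_k(u_{<k})}{\delta|u|_\infty}\Big).$$

The weights sum to one, so $|G_j(u)|\le|u|_\infty$. Each $G_j$ is continuous and homogeneous. Apply Lemma 3.1 with $\varepsilon=\delta^2/(2M)$.

The case $y=0$ is trivial, so let $|y|_\infty=1$. For $j\notin O$, we have $\partial_j\lambda(v)=0$, and hence $|v_j|\le|v_{<j}|_\infty+\varepsilon|v|_\infty$. Iterating gives $|v|_\infty\le1+M\varepsilon|v|_\infty$, so $|v|_\infty\le2$.

Let $j_1=\min O$. The same iteration gives $|v_{<j_1}|_\infty\le\delta^2$. This proves the conclusion for $j<j_1$, where $p_j=0$. It also shows that $|G_{j_1}(v_{<j_1})-p_{j_1}|\le\delta^2$.

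We prove by induction that $G_j(v_{<j})=p_j$ for $j>j_1$. Put $u=v_{<j}$. By (4), we have $5\delta\le|y_{j_1}|\le|u|_\infty\le2$. Consider an index $k<j$.

- If $k\notin O$, then $|u_k-G_k(u_{<k})|\le2\varepsilon\le\delta|u|_\infty$, so $b_k=0$.
- If $k\in O$, then $|u_k-G_k(u_{<k})|\ge5\delta-\delta^2\ge2\delta|u|_\infty$, so $b_k=1$.

Only the term $S=O\cap\{1,\dots,j-1\}$ remains, which completes the induction. For $j>j_1$ outside $O$, we conclude that $|v_j-p_j|\le2\varepsilon\le\delta$. ∎

**Definition 3.3.** For an integer $K\ge1$, let $h_K(x)$ be the fractional part of $K$ times the first coordinate of $x$. The *sequential estimator* of an algorithm $A$ is

$$S_n^KA(x)=A_m(Z_{(1)},\dots,Z_{(m)};x).$$

Here $Z_{(1)},\dots,Z_{(m)}$ are the observations with $h_K(X_i)<h_K(x)$, listed in increasing order of $h_K$.

At each $x$, this estimator uses one of finitely many ordered subsamples. Hence, for any two algorithms and any $K$,

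$$\mathrm E_{Q^n}\|S_n^KA-S_n^KA'\|_{L^2}^2\le\sum_{m=0}^nn^m\,\mathrm E_{Q^m}\|A_m-A'_m\|_{L^2}^2.\tag{5}$$

**Theorem 3.4.** *If $A$ is bounded, then $(S_n^KA)_n$ is realizable. If $A$ is equivariant, then it is realizable by norms.*

The proof applies Lemma 3.2 on finer and finer grids (Section A.2).

### 3.3 Learning curves of arbitrary algorithms

For large $K$, the order defined by $h_K$ behaves like a random order. This gives our first main result.

**Theorem 3.5.** *Let $A$ be a bounded or equivariant algorithm, and let $\mathcal P\subset\mathcal P_\kappa$ be totally bounded in total variation. For every $N$ and $\varepsilon>0$, there is a regular penalty $\lambda$ whose interpolant from $n$ observations satisfies*

$$\Big|R_P(\hat f_\lambda)-\frac1{n+1}\sum_{m=0}^nR_P(A_m)\Big|\le\varepsilon\qquad\text{for all }n\le N,\ P\in\mathcal P.$$

*If $A$ is equivariant, then $\lambda$ can be chosen as a squared norm within a factor $1\pm\varepsilon$ of a quadratic form.*

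*Proof.* Write $\mathcal L_P(\tilde f)=\mathrm E(Y-\tilde f(X))^2$, where $(X,Y)\sim P$ is a new observation. This differs from $R_P(\tilde f)$ by a constant depending only on $P$. By Theorem 3.4 and Lemma 2.5, it suffices to prove that

$$\mathcal L_P(S_n^KA)-\frac1{n+1}\sum_{m=0}^n\mathcal L_P(A_m)\to0\tag{6}$$

uniformly on $\mathcal P$, as $K\to\infty$ through powers of two.

Let $\Pi_K$ average a function over the first coordinate of each input, within the interval $[k/K,(k+1)/K)$ that contains it. Then $\Pi_KA_m\to A_m$ in $L^2$. Let $P_K\in\mathcal P_\kappa$ have density $\Pi_K(dP/dQ)$. The operators $\Pi_K$ are $L^1$ contractions converging strongly to the identity. Hence $P_K\to P$ in total variation, uniformly on $\mathcal P$.

All losses in (6) are dominated by one $Q^{n+1}$-integrable function, and all joint densities are at most $\kappa^{n+1}$. Together with (5), this shows that replacing $(A,P)$ by $(\Pi_KA,P_K)$ changes the left side of (6) by $o(1)$, uniformly on $\mathcal P$.

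After the replacement, the left side is zero. Indeed, the $n+1$ values of $h_K$ at the training inputs and the new input are then i.i.d. uniform. They are independent of the outputs and of everything that $\Pi_KA$ reads. Given these values, the prediction is made by $\Pi_KA_m$ from $m$ i.i.d. observations, and $m$ is uniform on $\{0,\dots,n\}$. ∎

**Remark 3.6.** In the Gaussian model, $\mathcal P$ is totally bounded when the regression functions are totally bounded in $L^2$ and the input densities are totally bounded in $L^1$. If $R_P(A_m)\sim cm^{-\gamma}$ with $0<\gamma<1$, the average is asymptotic to $cn^{-\gamma}/(1-\gamma)$. The identity holds for each $P$ separately, so the interpolant also inherits the adaptivity of $A$. No bound on the risk of $A$ needs to be known.

## 4 Minimax optimality over arbitrary function classes

Averaging costs a logarithm when the rate is $n^{-1}$. A second construction removes this loss.

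### 4.1 Estimators based on large outputs

An output outside the range of the predictions is recognizable as an observation, without any ordering of the inputs.

**Theorem 4.1.** *Let $0<F<F'$. Let $A$ be an algorithm with $|A_m|\le F$ that is invariant under permutations of the observations. Then the estimator that applies $A$ to the observations with $|Y_i|>F'$ is realizable.*

The proof is in Section A.3.

**Corollary 4.2.** *Suppose that the outputs take values in $\{\pm1\}$ and the inputs are uniform. For every class $\mathcal F^\circ$ of regression functions and every $n$,*

$$\inf_{\lambda\ \mathrm{regular}}\ \sup_{f^\circ\in\mathcal F^\circ}R_P(\hat f_\lambda)=R^*(n).$$

*Proof.* Clipping an estimator to $[-1,1]$ and averaging it over permutations do not increase its risk. Multiply the result by $F<1$ and choose $F<F'<1$, so that every observation is used. Apply Theorem 4.1 and Lemma 2.5, and let $F\to1$. ∎

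### 4.2 Gaussian regression

With Gaussian noise, the large outputs carry a fixed fraction of the information. This gives our second main result.

**Theorem 4.3.** *Consider the Gaussian model with uniform inputs. There are $c,C_0>0$, depending only on $F/\sigma$, such that for every class $\mathcal F^\circ$ of functions bounded by $F$ and every $n$,*

$$R^*(n)\le\inf_{\lambda\ \mathrm{regular}}\ \sup_{f^\circ\in\mathcal F^\circ}R_P(\hat f_\lambda)\le C_0R^*(\lfloor cn\rfloor).$$

The proof is in Section A.4.

**Remark 4.4.** Suppose that some estimator attains a rate $n^{-\gamma}(\log n)^\beta$ on a bounded class. Then convex regularization attains the same rate. In this model, no separation of rates from linear estimators can be extended to (1), however non-convex the class is.

## 5 Comparison with deep ReLU neural networks

Neural networks also adapt to the target class and to the input distribution. We now ask the same of a convex penalty. Throughout this section, the noise is Gaussian.

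### 5.1 One norm for all architectures

**Theorem 5.1.** *Let $(f_j)$ be countably many functions bounded by $F$, with positive weights $\pi_j$ summing to one. For every $n\ge2$ and $b\ge1$, there is a regular penalty $\lambda$, which is a squared norm, such that*

$$R_P(\hat f_\lambda)\le\inf_j\Big\{\|f_j-f^\circ\|^2_{L^2(P_X)}+C_0\frac{\log n\,\log(n/\pi_j)}n\Big\}$$

*for every $|f^\circ|\le F$ and every input density at most $b$. The constant $C_0$ depends only on $F$ and $\sigma$.*

The proof applies Theorem 3.4 to an online algorithm (Section A.5).

For positive integers $L,S,D,B$ with $D\ge d$, let $\mathcal N_F(L,S,D,B)$ be the set of ReLU networks with $L$ hidden layers of width $D$ and at most $S$ nonzero parameters, each bounded by $B$. The output is clipped to $[-F,F]$. This set has a $\delta$-covering in $L^\infty$ of log-cardinality at most $2S(L+1)\log(B(L+1)(D+1)/\delta)$ (Hayakawa and Suzuki, 2020, Lemma 5.2).

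**Corollary 5.2.** *For every $n\ge2$ and $b\ge1$, there is one norm whose interpolant satisfies*

$$R_P(\hat f_\lambda)\le\inf_{L,S,D,B}\Big\{\inf_{f\in\mathcal N_F(L,S,D,B)}\|f-f^\circ\|^2_{L^2(P_X)}+C_1\frac{SL\log(nBLD)\log n}n\Big\}$$

*for the same distributions, where $C_1$ depends only on $F$ and $\sigma$.*

*Proof.* Take a $1/n$-covering of each architecture and clip it to $[-F,F]$. Give it total weight proportional to $(LSDB)^{-2}$, divided equally among its elements. Apply Theorem 5.1. Passing from a network to the covering costs at most $4F/n$. ∎

**Remark 5.3.** Up to one logarithm, this is the oracle inequality behind the rates of Suzuki (2019), Schmidt-Hieber (2020), and Hayakawa and Suzuki (2020). For $J_k(C)$, an $n^{-1/2}$-covering in $L^2$ has $n^{O(k)}$ elements, so Theorem 5.1 gives $O((\log n)^2/n)$. The norm can be arbitrarily close to a Hilbert norm. Yet every Hilbert norm gives a linear estimator, whose risk on $J_k(C)$ is $\Omega(n^{-1/2})$.

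### 5.2 Necessity of overfitting

Our estimators are accurate at new inputs, but they reproduce the noise at the training inputs. Our third main result shows that no other convex construction can avoid a comparable error.

**Theorem 5.4.** *Let $\mathcal P$ consist of the Gaussian models with $f^\circ\in J_2(C)$ and input density at most $2$. Let $V$ be any convex set of functions on $[0,1]$, and let $\lambda:V\to\mathbb R$ be convex. Both may depend on $n$. For a measurable solution $\hat f$ of (1), put*

$$R=\sup_{P\in\mathcal P}R_P(\hat f),\qquad\rho^2=\sup_{P\in\mathcal P}\mathrm E\Big[\frac1n\sum_{i=1}^n\big(\hat f(X_i)-f^\circ(X_i)\big)^2\Big].$$

*Then $R\ge c\min\{n^{-2/3},(n\rho)^{-1}\}$, where $c>0$ depends only on $C$ and $\sigma$.*

The proof is in Section A.6. It compares an interval that holds many observations of pure noise with the same interval holding a few observations of a step. A convex penalty that suppresses the first must also suppress the second.

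**Remark 5.5.** If $R=O((\log n)^k/n)$, then $\rho=\Omega((\log n)^{-k})$. If instead $\rho^2=O(R)$, then $R=\Omega(n^{-2/3})$. This is the minimax rate for functions of bounded variation, which form the closed convex hull of $J_2(C)$. Thus the convex hull barrier returns for every convex penalty that does not overfit. In contrast, least squares over a small ReLU network has $R+\rho^2=\tilde O(n^{-1})$. This follows from the approximation bound of Hayakawa and Suzuki (2020), together with Lemma 4 of Schmidt-Hieber (2020) and its proof, which allow any input law.

## 6 Summary and discussion

### 6.1 Summary

A linear model with a fixed convex penalty can reproduce the averaged learning curve of any bounded algorithm. It can also attain the minimax rate of any bounded class. The known superiority of deep learning therefore depends on the linearity of its competitors. Against general convex regularization, a different separation holds. Under an unknown input density, neural networks can be accurate at new inputs and at training inputs together, while convex methods must trade one error against the other.

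### 6.2 Discussion and future work

First, our penalties are existence results. The grids are very fine and the programs are badly conditioned, although each prediction is approximated by one run of the underlying algorithm. It is open whether universality survives a polynomial bound on the dimension and the condition number.

Second, the constructions need an input density, and one penalty serves only sample sizes up to a prescribed $N$. We do not know whether a single norm can serve all $n$.

Third, Theorem 5.4 concerns penalties fixed in advance. It does not cover a regularization weight selected from the data.

## A Proofs

### A.1 Proof of Lemma 2.5

Compare $\hat f_\lambda$ with the least squares solution that vanishes on the empty cubes. Strong convexity and quadratic growth give $|\hat f_\lambda|\le C_\lambda(1+\max_i|Y_i|)$. Hence $\hat f_\lambda$ and $\tilde f_n$ are square integrable under $Q^n$, and $R_P(\tilde f_n)$ is bounded on $\mathcal P_\kappa$. The assertion for $\hat f_\lambda$ follows from

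$$\big|R_P(\hat f)^{1/2}-R_P(\tilde f_n)^{1/2}\big|^2\le\kappa^{n+1}\mathrm E_{Q^n}\|\hat f-\tilde f_n\|_{L^2}^2.$$

Let $O$ be the set of occupied cubes and $\mu$ the modulus of strong convexity. Put $w=\hat f_{\lambda,s}-\hat f_\lambda$ and $g=\nabla\lambda(\hat f_\lambda)$. Since $g$ vanishes outside $O$, the optimality of $\hat f_{\lambda,s}$ gives

$$0\ge n^{-1}|w_O|^2-s|g||w_O|+\tfrac12s\mu|w|^2.$$

Thus $|w|^2\le ns|g|^2/(2\mu)$. As $\mathrm E_{Q^n}|g|^2<\infty$, the assertion also holds for small $s$. ∎

### A.2 Proof of Theorem 3.4

Fix $N$, and set $A_m=0$ for $m>N$. By (5), we may replace each $A_m$ by an $L^2$ approximation.

We may therefore assume that $A_m$ is continuous. This is standard in the bounded case. In the equivariant case, restrict $A_m$ to the compact set where $|y|_\infty=1$. Equip this set with the radial image of the measure $|y|_\infty^2\,dQ^m\,dx$, plus its reflection under $y\mapsto-y$. Approximate $A_m$ in $L^2$ by a continuous $[-1,1]$-valued function, take its odd part, and extend homogeneously.

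Since $\nu(\{0\})=0$, the events $\{Y_{m+1}=tA_m(Z_1,\dots,Z_m;X_{m+1})\}$ for distinct $t$ are disjoint up to null sets. All but countably many of them are null. After multiplying $A$ by a suitable $t<1$ close to $1$, we may assume that

$$Y_{m+1}\ne A_m(Z_1,\dots,Z_m;X_{m+1})\qquad Q^{m+1}\text{-a.s. for all }m.\tag{7}$$

For $k\ge2$, take the cubes of side $2^{-k}$. Number their centers $c_1,\dots,c_M$ so that $h_K(c_j)$ is nondecreasing. In the equivariant case, let $\lambda_k$ be given by Lemma 3.2 with $\delta=1/k$ and

$$a_{S,j}(y)=A_{|S|}\big((c_i,y_i)_{i\in S};c_j\big).$$

In the bounded case, put an extra coordinate $0$ before the others. If $0\in S$ and $y_0\ne0$, set

$$a_{S,j}(y)=\frac{y_0}F\,A_{|S|-1}\big((c_i,Fy_i/y_0)_{i\in S\setminus\{0\}};c_j\big),$$

and otherwise set $a_{S,j}(y)=0$. These maps are homogeneous. When $0\in S$, they are bounded by $|y_0|$, so they are continuous. Lemma 3.2 with $\delta=1/k$ gives a squared norm $\lambda$ on $\mathbb R^{M+1}$. Then $\lambda_k(v)=\lambda(F,v)$ is a regular penalty, and the extra coordinate acts as an observation with value $F$.

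Fix $n\le N$. For almost every sample and $x$, and for all large $k$, the points $X_1,\dots,X_n,x$ lie in distinct cubes whose order agrees with $h_K$. By (7) and continuity, condition (4) also holds for large $k$. Lemma 3.2 then gives $\hat f_{\lambda_k}(x)\to S_n^KA(x)$.

The same lemma bounds $|\hat f_{\lambda_k}(x)|$ by $2\max_i|Y_i|$ in the equivariant case, and by $2\max\{F,\max_i|Y_i|\}$ in the bounded case. Dominated convergence completes the proof. ∎

### A.3 Proof of Theorem 4.1

Fix $N$, and set $A_m=0$ for $m>N$. The bound (5) also holds for the present estimator. We may therefore assume that each $A_m$ is smooth, invariant under permutations, bounded by $F$, and compactly supported in the outputs.

Take the cubes of side $2^{-k}$, with centers $c_1,\dots,c_M$. Let $\eta:\mathbb R\to[0,1]$ be smooth, equal to $0$ for $|t|\le F'$ and equal to $1$ for $|t|\ge F'+1/k$. Put

$$G_j(v)=\sum_{S\subset\{1,\dots,M\}}A_{|S|}\big((c_i,v_i)_{i\in S};c_j\big)\prod_{i\in S}\eta(v_i)\prod_{i\notin S}(1-\eta(v_i)).$$

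Then $|G_j|\le F$, and $\partial_iG_j=0$ wherever $|v_i|<F'$. The function $\Phi(v)=-2\sum_j\chi_F(v_j)G_j(v)$ has gradient and Hessian bounded by some $L$.

Choose a smooth even function $\psi$ that vanishes on $[-F,F]$, with $0\le\psi''\le1$ and $\psi''(t)=1$ for $|t|\ge F'$. Define

$$\lambda_k(v)=\sum_j\psi(v_j)+\tau\big(|v|^2+\Phi(v)\big).$$

Given $v$, let $I=\{i:|v_i|<F'\}$. The $I\times I$ block of $\nabla^2\Phi(v)$ is diagonal, with entries $-2\chi_F''(v_i)G_i(v)\ge-1$. Hence

$$w^\top\nabla^2\lambda_k(v)w\ge\frac\tau2|w_I|^2+\big(1-\tau(2L^2+L)\big)|w_{I^c}|^2.$$

Choose $\tau$ so small that $\lambda_k$ is regular and $\tau L<\psi'(F')$.

Let $v$ be the interpolant, and let $j$ be an empty cube. Then

$$\psi'(v_j)+2\tau v_j+\tau\partial_j\Phi(v)=0.$$

This is impossible if $|v_j|\ge F'$. Thus $j\in I$, and $v_j$ is a zero of

$$t\mapsto\psi'(t)+2\tau\big(t-\chi_F'(t)G_j(v)\big).$$

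This function is strictly increasing and vanishes at $t=G_j(v)$. Therefore $v_j=G_j(v)$ and $\eta(v_j)=0$.

For almost every sample and $x$, and for large $k$, the inputs and $x$ lie in distinct cubes and $\eta(Y_i)=1_{\{|Y_i|>F'\}}$. Then $\hat f_{\lambda_k}(x)$ is the required prediction, with each input replaced by the center of its cube. Since $|v|_\infty\le\max\{F,\max_i|Y_i|\}$, continuity and dominated convergence complete the proof. ∎

### A.4 Proof of Theorem 4.3

The lower bound holds by definition. By Theorem 4.1 and Lemma 2.5, it suffices to attain the upper bound with a permutation-invariant estimator that is bounded by $F$ and reads only the observations with $|Y_i|>2F$. We use a local entropy argument in the manner of Le Cam (1973) and Birgé (1983).

Rescale so that $\sigma=1$. Constants below depend only on $F$. We may assume that $\mathcal F^\circ$ has two distinct elements, so $R^*(m)>0$ for all $m$ by Lemma 2.6.

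Put $T=\operatorname{sgn}(Y)1_{\{|Y|>2F\}}$, and for $|t|\le F$ define

$$p_\pm(t)=\mathrm P\big(\pm(t+\xi)>2F\big),\qquad\omega=p_++p_-,\qquad q=(p_+-p_-)/\omega.$$

Since $p_+'>0>p_-'$, both $\omega$ and $q'$ lie between positive constants. The loss $\ell_f=T^2(T-q(f(X)))^2$ takes values in $[0,4]$ and satisfies

$$\mathrm E[\ell_f-\ell_{f^\circ}]=\int\omega(f^\circ)\big(q(f)-q(f^\circ)\big)^2\asymp\|f-f^\circ\|_{L^2}^2,\qquad|\ell_f-\ell_g|\le C_1|f(X)-g(X)|.$$

For an integer $m$ chosen below, put $\varepsilon^2=41R^*(m)$. Let $\mathcal T$ be a maximal $\varepsilon$-packing of $\mathcal F^\circ$, which is finite by Lemma 2.6. Let $\hat g$ minimize the empirical loss over $\mathcal T$, with ties broken in a fixed order. This estimator has the required form.

Take $g_0\in\mathcal T$ within $\varepsilon$ of $f^\circ$. Suppose that $g\in\mathcal T$ and $r=\|g-f^\circ\|_{L^2}\ge C_2\varepsilon$, where $C_2$ is large. Then $\ell_g-\ell_{g_0}$ has mean at least a constant times $r^2$, and variance at most a constant times $r^2$. Bernstein's inequality gives

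$$\mathrm P(\hat g=g)\le e^{-c_1nr^2},$$

with $c_1$ independent of $m$. Choose $m=\lfloor c_1n/3\rfloor$.

Let $r_1\le r_2\le\cdots$ be the distances from $f^\circ$ to the elements of $\mathcal T$. Lemma 2.6 gives $r_k^2\le16R^*(m)e^{mr_k^2/2}$ and $\log k\le5mr_k^2/4$. Consequently,

$$\mathrm E\|\hat g-f^\circ\|_{L^2}^2\le C_2^2\varepsilon^2+\sum_kr_k^2e^{-3mr_k^2}\le\Big(41C_2^2+16\sum_kk^{-2}\Big)R^*(m).\qquad∎$$

### A.5 Proof of Theorem 5.1

We use exponential weights with adaptive clipping, following ideas of Gerchinovitz (2013) and Cutkosky (2019).

Consider any sequence $(x_t,y_t)_{t\le T}$, where $T=n+1$. Let $B_t=\max_{s<t}|y_s|$, with $B_1=0$, and put $B=B_{T+1}$. Write $[\cdot]_t$ for clipping to $[-B_t,B_t]$. For each $\alpha=(j,k,\pm)$ with $k\in\mathbb Z$, define

$$g_t^\alpha=\pm e^{k/n}y_1f_j(x_t),\qquad\pi_\alpha\propto\frac{\pi_j}{1+k^2},\qquad L_t^\alpha=\sum_{s\le t}\big([y_s]_s-[g_s^\alpha]_s\big)^2.$$

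The algorithm predicts $0$ if $t=1$ or $y_1=0$. Otherwise it predicts the mean $\hat y_t$ of $[g_t^\alpha]_t$ under weights proportional to $\pi_\alpha e^{-\beta_tL_{t-1}^\alpha}$, where $\beta_t=1/(8B_t^2)$. This algorithm $A$ is equivariant. We assume below that $y_1\ne0$, which holds almost surely.

Put $\Psi_t(\beta)=-\beta^{-1}\log\sum_\alpha\pi_\alpha e^{-\beta L_t^\alpha}$. The function $u\mapsto e^{-\beta_t([y_t]_t-u)^2}$ is concave on $[-B_t,B_t]$. For $t\ge2$, Jensen's inequality therefore gives

$$([y_t]_t-\hat y_t)^2\le\Psi_t(\beta_t)-\Psi_{t-1}(\beta_t).$$

Each $\Psi_t$ is nonincreasing in $\beta$, the sequence $\beta_t$ is nonincreasing, and $\Psi_1=0$. Summing, we obtain for every $\alpha$

$$\sum_t([y_t]_t-\hat y_t)^2\le\Psi_T(\beta_T)\le L_T^\alpha+8B^2\log(1/\pi_\alpha).$$

Now remove the clipping. We have $|y_t-[y_t]_t|=B_{t+1}-B_t$. Replacing $[y_t]_t$ by $y_t$ on both sides thus costs at most $\sum_t4B_t(B_{t+1}-B_t)\le2B^2$. Also, $(y_t-[g]_t)^2\le(y_t-g)^2+(B_{t+1}-B_t)^2$ for every real $g$. Hence

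$$\sum_t(y_t-\hat y_t)^2\le\sum_t(y_t-g_t^\alpha)^2+B^2\big(8\log(1/\pi_\alpha)+3\big).$$

Given $j$, choose $k=\lfloor-n\log|y_1|\rfloor$ and the sign of $y_1$. Then $g_t^\alpha=\theta f_j(x_t)$ with $1-1/n\le\theta\le1$. For an absolute constant $C_1$, it follows that

$$\sum_t(y_t-\hat y_t)^2\le\sum_t(y_t-f_j(x_t))^2+C_1(B^2+F^2)\Big(\log\frac n{\pi_j}+\big|\log|y_1|\big|\Big).\tag{8}$$

Apply (8) to $n+1$ i.i.d. observations sorted by $h_1$. As in the leave-one-out argument of Helmbold and Warmuth (1995), exchangeability shows that the left side has expectation $(n+1)(\sigma^2+R_P(S_n^1A))$. The sum on the right has expectation $(n+1)(\sigma^2+\|f_j-f^\circ\|_{L^2(P_X)}^2)$.

Given the inputs, the outputs are Gaussian with variance $\sigma^2$ and means in $[-F,F]$. Thus $\mathrm EB^4=O((\log n)^2)$ and $\mathrm E(\log|y_1|)^2=O(1)$, with constants depending only on $F$ and $\sigma$. The Cauchy–Schwarz inequality gives the asserted bound for $S_n^1A$. Theorem 3.4 and Lemma 2.5, with $\varepsilon=1/n$, transfer it to a norm. ∎

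### A.6 Proof of Theorem 5.4

Constants in this proof depend only on $C$ and $\sigma$. Put $a=C/2$ and $r=\max\{\rho,n^{-1/3}\}$, and let $\eta\in(0,1)$ be a small constant. We must show that $R\ge c/(nr)$. Lemma 2.6, applied to the constant functions $0$ and $C/\sqrt n$, gives $R\ge c/n$. We may therefore assume $r\le\eta/4$. Define

$$m=\lceil nr^2/\eta^2\rceil\ge2,\qquad l=n/m,\qquad\theta=\eta/\sqrt l.$$

Then $8\le\eta^2/(2r^2)\le l\le\eta^2/r^2$, and $\eta\theta/m\ge\eta^3/(\sqrt2nr)$. It suffices to derive a contradiction from $R\le\eta\theta/m$.

**Two coupled samples.** Draw $(X_i,Y_i)_{i\le n}$ with uniform inputs and $f^\circ=0$, and let $f$ be the resulting estimate. Among the $m$ intervals $[k/m,(k+1)/m)$, choose a deterministic interval $I$ such that, with $B=\{i:X_i\in I\}$,

$$\mathrm E\sum_{i\in B}f(X_i)^2\le l\rho^2\le\eta^2.\tag{9}$$

Form a second sample as follows. Keep the observations with $i\notin B$. For $i\in B$, draw a new input $X_i'$, uniform on $I$ with probability $\theta$ and uniform on its complement otherwise. Give it the output $Y_i'=a1_I(X_i')+\xi_i'$, with new noise.

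The second sample is i.i.d. with regression function $a1_I\in J_2(C)$. Its input density equals $\theta$ on $I$ and is at most $2$ elsewhere. Let $g$ be the resulting estimate. Split $B$ into $B_0=\{i\in B:X_i'\notin I\}$ and $B_1=B\setminus B_0$. Given the second sample, an index with $X_i'\notin I$ belongs to $B$ with probability $(1-\theta)/(m-\theta)\le1/m$. Hence

$$\mathrm E\sum_{i\in B_0}g(X_i')^2\le l\rho^2\le\eta^2.\tag{10}$$

Let $\mathcal E=\{l/2\le|B|\le2l\}$, which has probability at least $1/2$ by Chebyshev's inequality. Write $\tilde{\mathrm E}[\,\cdot\,]=\mathrm E[\,\cdot\,1_{\mathcal E}]$. Given $B$ and the second sample, the inputs $(X_i)_{i\in B}$ are uniform on $I$. Given the first sample, each new input has density $\theta m$ on $I$ and at most $2$ elsewhere. Therefore

$$\begin{aligned}
\tilde{\mathrm E}\sum_{i\in B}(g(X_i)-a)^2&\le2lmR/\theta\le2\eta l,\\
\tilde{\mathrm E}\sum_{i\in B_0}f(X_i')^2&\le4lR\le4\eta l,\\
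\tilde{\mathrm E}\sum_{i\in B_1}f(X_i')^2&\le2l\theta mR\le2\theta l.
\end{aligned}\tag{11}$$

**Use of convexity.** The optimality of $f$ along the segment toward $g$ gives

$$\frac2n\sum_{i=1}^n(Y_i-f(X_i))\,(g-f)(X_i)\le\lambda(g)-\lambda(f).$$

Add the corresponding inequality for the second sample. The penalties cancel, and each shared observation contributes $(g-f)(X_i)^2\ge0$. Thus

$$\sum_{i\in B}(Y_i-f(X_i))\,(g-f)(X_i)+\sum_{i\in B}(Y_i'-g(X_i'))\,(f-g)(X_i')\le0.$$

For real $y,e,u$, the product $(y-e)(u-e)$ is at least $yu-|e|(|y|+|u|)$. It is also at least $-(y^2+u^2)/2$. Use the second bound for the terms of the second sum with $i\in B_1$, and the first bound for all other terms. We obtain $W\le|W'|+U$, where

$$W=\sum_{i\in B}Y_ig(X_i),\qquad W'=\sum_{i\in B_0}Y_i'f(X_i'),$$

$$\begin{aligned}
U={}&\sum_{i\in B}|f(X_i)|\big(|Y_i|+|g(X_i)|\big)+\sum_{i\in B_0}|g(X_i')|\big(|Y_i'|+|f(X_i')|\big)\\
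&+\frac12\sum_{i\in B_1}\big(Y_i'^2+f(X_i')^2\big).
\end{aligned}$$

**The contradiction.** By (9)–(11), the Cauchy–Schwarz inequality and $\mathrm E|B_1|=\theta l=\eta\sqrt l$, we have $\tilde{\mathrm E}U\le C_1\eta\sqrt l$.

Given the first sample and all inputs, the outputs $(Y_i')_{i\in B_0}$ are i.i.d. $N(0,\sigma^2)$. Hence (11) gives $\tilde{\mathrm E}|W'|\le2\sigma\sqrt{\eta l}$.

Given the second sample and all inputs, the outputs $(Y_i)_{i\in B}$ are also i.i.d. $N(0,\sigma^2)$. By the triangle inequality and (11),

$$\tilde{\mathrm E}W_+=\frac\sigma{\sqrt{2\pi}}\,\tilde{\mathrm E}\Big(\sum_{i\in B}g(X_i)^2\Big)^{1/2}\ge\frac\sigma{\sqrt{2\pi}}\Big(\frac a{2\sqrt2}-\sqrt{2\eta}\Big)\sqrt l.$$

For sufficiently small $\eta$, these three bounds contradict $W_+\le|W'|+U$. ∎
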